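\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{notn}{Notation}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Shortest LED trees are regular,\\ except for a $120^\circ$ fork at the root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A LED (Leaves of Equal Depth) tree is a Euclidean rooted tree whose leaves are all equally far from the root along the tree. For a prescribed hanging type, the length has at most one stationary point, but the existence of such a point was left open. We prove that all singularities but one disappear when the hanging type is optimized too. For distinct leaves in any Euclidean space, every shortest LED tree is a regular stationary point, except that three edges may meet at the root at angles of $120^\circ$. The exception is confined to leaf configurations of codimension at least two. We determine all systems of edge directions of regular shortest trees and obtain sharp bounds on their angles. We also give a local search that finds the hanging type of a locally shortest LED tree, up to the position of the root. For affinely independent leaves, its running time is polynomial in the input size and the aspect ratio of their simplex. For arbitrary distinct leaves that may be moved by a small $\varepsilon$, it is polynomial in the input size and the ratio of their diameter to $\varepsilon$. Finally, for four or more species, we show that an open set of chronograms is never produced by a shortest LED tree, whatever Euclidean feature space is used.
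\end{abstract}

\section{Introducing shortest LED trees}\label{secIntro}

Let us place the vertices of a rooted tree in $\R^n$ and measure each edge by the distance of its endpoints. If all paths from the root to a leaf are equally long, we get a {\it LED tree} in the sense of Sarkociov\'a Reme\v{s}\'{\i}kov\'a, Sarkoci and Trnovsk\'a \cite{SST}. As in their work, every inner vertex has two children. Vertices may coincide, so forks with more branches are represented with the help of edges of length zero. We will need the following terms from \cite{SST}.

\begin{itemize}
\item The {\it height} of a vertex is the common length of the paths that lead from it down to a leaf.
\item The {\it hanging type} consists of the underlying rooted tree and the positions of its leaves.
\item A LED tree is {\it regular} if all edges have positive length and the two edges from any inner vertex to its children have different directions. The LED trees of the same hanging type form a smooth manifold near such a tree.
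\item A {\it stationary point} is a regular LED tree at which the derivative of the total length along this manifold vanishes.
\end{itemize}

In this paper only the leaves are prescribed.

\begin{dfn}
A LED tree is {\em shortest} if no LED tree with the same leaves, of any hanging type, has a smaller total length.
\end{dfn}

One kind of singular tree will need a name.

\begin{dfn}
A {\em tripod tree} is a LED tree with the following properties. Exactly one edge has length zero, and it joins the root to an inner vertex. The three other edges at these two vertices meet at angles of $120^\circ$. At each remaining inner vertex, the edges to the children have different directions.
\end{dfn}

The simplest tripod tree joins the vertices of an equilateral triangle to its center.

Trees with leaves of equal depth are known in circuit design as {\it zero-skew trees}. There, an edge may be made longer than the distance of its endpoints. Charikar et al.\ \cite{CKK} and Zelikovsky and M\u{a}ndoiu \cite{ZM} gave constant-factor approximation algorithms for the shortest zero-skew tree in a metric space. Our subject is the geometry of the exact Euclidean optimum.

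\section{The hanging type of a chronogram}\label{secMotivation}

In \cite{SST}, the leaves are species placed in a feature space, and the heights of the inner vertices estimate the ages of their ancestors. A hanging type is guessed from the distances of the leaves, and the length is then minimized within this type. The main result of that paper says that a stationary point is unique and solves this non-convex problem.

The result is conditional. A hanging type may contain no LED tree, or its minimizer may be singular, and the existence of a stationary point is posed as an open problem in \cite[Remark~9.2]{SST}. The difficulty also occurred in practice. In an experiment with 18 languages, a stationary point was found only after the features had been reweighted \cite[Sec.~11]{SST}.

A small example suggests a different remedy. Take the leaves $-1$, $0$, $1$ on a line in $\R^n$. If the two outer leaves are siblings, their parent is closer to the middle leaf than to them, and no LED tree exists. If $-1$ and $0$ are siblings, we can put their parent at $-\frac12$ and the root at $0$, and we obtain a stationary point. Here the trouble was caused by the hanging type alone. We will prove that, apart from tripod trees, this is always so.

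\section{Overview of the results}\label{secOverview}

Our main result is Theorem~\ref{thmMain}. It implies that {\it for distinct leaves in any dimension, every shortest LED tree is a stationary point or a tripod tree}. The theorem needs only local minimality, where forks are allowed to split. It also shows that lengthening edges, as in zero-skew trees, never helps once the hanging type is free.

In Sec.~\ref{secShapes}, we parametrize all stationary points and show that tripod trees can be shortest only on a set of leaf configurations of codimension at least two. Thus a stationary point exists, for a suitable hanging type, for all other configurations of distinct leaves. We also prove a converse: the edge directions of any stationary point are those of some shortest tree. This gives sharp versions of the angle bounds left for future work in \cite[Sec.~10]{SST}.

Sec.~\ref{secSearch} makes the main result quantitative and turns it into a search algorithm (Theorem~\ref{thmSearch}). It works with the exact leaves if they are affinely independent, as in the linguistic application, and with slightly moved leaves otherwise. Sec.~\ref{secSteiner} compares our findings with Steiner trees, and Sec.~\ref{secChronograms} derives a limit on the chronograms that shortest trees can produce.

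The model for our theorem is the fact that Steiner points of a Euclidean Steiner tree have degree three (see Gilbert and Pollak \cite{GP}). For networks whose edge weights depend on a prescribed flow, the answer varies. Volz et al.\ \cite{Volz} proved degree three in all dimensions for arborescences with a class of weight functions. In the Gilbert--Steiner problem, the degree is three in the plane \cite{CP} but can be larger in higher dimensions \cite{Ch}. Our summation over pairs of branches (Lemma~\ref{lemPairs}) follows the proof of \cite[Theorem~5]{Volz}.

That argument alone does not suffice for LED trees. Their edge weights are Lagrange multipliers. At a singular tree the multipliers need not be unique, and each way of splitting a fork could be blocked by different ones. We overcome this with Helly's theorem, using an extremal choice borrowed from Lov\'asz's proof of its colorful version (see \cite{Bar}).

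\section{Relaxed LED trees and their basic properties}\label{secRelaxed}

It is convenient to treat the height of a vertex as one more coordinate and to name each vertex by the set of leaves below it.

\begin{notn}
The leaves are $a_1,\dots,a_N\in\R^n$, $N\ge2$. Their diameter is $D$, and $R=\{1,\dots,N\}$.
\begin{itemize}
\item A {\it hierarchy} on a finite set is a family of non-empty subsets, called {\it clades}, any two of which are nested or disjoint. It contains the whole set and all singletons; the other clades are {\it proper}.
\item Inclusion makes a hierarchy a rooted tree, and $S^+$ denotes the parent of $S$. The hierarchy is {\it binary} if every inner clade has two children. In subscripts, we write $i$ for $\{i\}$.
\item On $\R\times\R^n$, we set
\[ \ip{(t,x)}{(s,z)}=ts-x\cdot z,\qquad K=\{(t,x):t\ge|x|\},\qquad \e=(1,0). \]
A vector $y(1,u)$ with $y>0$ and $|u|=1$ is called {\it null}, and $u$ is its {\it direction}.
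\end{itemize}
\end{notn}

Every hierarchy is contained in a binary one. If a hierarchy on $k$ elements has $g$ proper clades and $c(J)$ is the number of children of $J$, then counting edges gives
\begin{equation}\label{eqCount}
\sum_{J\text{ inner}}(c(J)-2)=k-2-g.
\end{equation}
The Cauchy--Schwarz inequality gives $\ip{p}{\Delta}\ge0$ for $p,\Delta\in K$, and
\begin{equation}\label{eqOrth}
p,\Delta\in K\setminus\{0\},\ \ip{p}{\Delta}=0\quad\Longrightarrow\quad p\text{ and }\Delta\text{ are null and parallel.}
\end{equation}

\begin{dfn}
Let $H$ be a binary hierarchy on $R$. A {\em relaxed tree} $\Psi$ of type $H$ is a family of points $X_S=(t_S,x_S)$, $S\in H$, such that $X_i=(0,a_i)$ and every {\em edge} $\Delta_S=X_{S^+}-X_S$, $S\ne R$, lies in $K$. The length of this edge is $\ell_S=t_{S^+}-t_S$, and $\Lambda(\Psi)=\sum_{S\neq R}\ell_S$. The minimum of $\Lambda$ over the relaxed trees of type $H$ is denoted by $m(H)$ or $m(H;a)$. A tree that attains it is a {\em minimizer} of type $H$.
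\end{dfn}

This is the convex relaxation of \cite[Sec.~8]{SST}, written in terms of heights. LED trees are the relaxed trees whose edges are all null or zero. The minimum is attained because the sublevel sets of $\Lambda$ are compact.

\begin{lem}\label{lemBasic}
\begin{enumerate}
\item[(a)] We have $m(H)\le ND$.
\item[(b)] If each leaf moves by at most $\eta$, then $m(H)$ changes by at most $N\eta$.
\item[(c)] If $j\in\{i\}^+$, then $\ell_i\ge|a_i-a_j|/2$.
\item[(d)] If $N\ge3$, deleting the leaf $i$ from $\Psi$ gives a relaxed tree on the other leaves of length at most $\Lambda(\Psi)-\ell_i$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), put all inner vertices at $(D,a_1)$. For (b), add $\eta\e$ to all inner vertices. In (c), both $a_i$ and $a_j$ are within $\ell_i$ of the position of the parent of $i$. For (d), remove the edge of $i$ and replace the other two edges at its parent by their sum. If the parent is the root, remove it together with its other edge.
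\end{proof}

Now let the leaves be distinct. By (c), all leaf edges are non-zero, so
\[ H(\Psi)=\{R\}\cup\{S\in H\setminus\{R\}:\Delta_S\ne0\} \]
is a hierarchy. We call its inner clades the {\it forks} of $\Psi$, and their children in $H(\Psi)$ are their {\it branches}. A {\it resolution} of $\Psi$ is any binary hierarchy containing $H(\Psi)$. We can regard $\Psi$ as a tree of any such type by placing each clade at the point of the smallest member of $H(\Psi)$ that contains it. This changes neither the non-zero edges nor the length.

\begin{dfn}
A relaxed tree with distinct leaves is {\em locally shortest} if it is a minimizer for each of its resolutions.
\end{dfn}

By convexity, this means that no small deformation shortens the tree, even if its forks may split.

\section{Momenta and stationary points}\label{secMomenta}

Given any vectors $p_1,\dots,p_N\in\R\times\R^n$, we define for all non-empty $S\subseteq R$
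\begin{equation}\label{eqPS}
p_S=(y_S,v_S)=\sum_{i\in S}p_i-(|S|-1)\e,\qquad M(S)=\ip{p_S}{p_S}.
\end{equation}
In other words, $p_S-\e$ is an additive function of $S$. If $S$ is the disjoint union of $S_1,\dots,S_k$, then
\begin{equation}\label{eqBalance}
p_{S_1}+\dots+p_{S_k}=p_S+(k-1)\e.
\end{equation}

\begin{lem}\label{lemPairs}
If $S$ is the disjoint union of non-empty sets $S_1,\dots,S_k$, then
\[ \sum_{i<j}M(S_i\cup S_j)=M(S)+(k-2)\sum_iM(S_i)-\binom{k-1}{2}. \]
\end{lem}
\begin{proof}
With $q_A=p_A-\e$, we have $M(A)=\ip{q_A}{q_A}+2\ip{q_A}{\e}+1$. By additivity of $q$, the quadratic terms on the two sides agree, and so do the linear ones. The constant terms agree because $\binom k2=1+k(k-2)-\binom{k-1}2$.
\end{proof}

Suppose that $p_R=\e$, that is, $\sum_ip_i=N\e$. For a relaxed tree of any type, summing along the root paths gives
\[ \sum_{S\ne R}\ip{p_S-\e}{\Delta_S}=\sum_i\ip{p_i-\e}{X_R-X_i}=\sum_iv_i\cdot a_i. \]
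We obtain an analogue of Maxwell's formula for Steiner trees \cite{GP},
\begin{equation}\label{eqMaxwell}
\Lambda(\Psi)=\sum_{S\ne R}\ip{p_S}{\Delta_S}-\sum_iv_i\cdot a_i.
\end{equation}

\begin{lem}\label{lemKKT}
A relaxed tree is a minimizer of type $H$ if and only if there are $p_1,\dots,p_N$ such that
\begin{equation}\label{eqKKT}
p_R=\e,\qquad p_S\in K\ \text{ and }\ \ip{p_S}{\Delta_S}=0\quad\text{for all }S\in H\setminus\{R\}.
\end{equation}
\end{lem}
\begin{proof}
Sufficiency follows from (\ref{eqMaxwell}). For necessity, note that the inner vertices $X_S=((D+1)|S|,a_1)$ put all edges in the interior of $K$. Slater's condition therefore holds. Since $K$ is self-dual, the Karush--Kuhn--Tucker theorem for cone constraints \cite[Sec.~5.9]{BV} provides vectors $p_S\in K$ with $\ip{p_S}{\Delta_S}=0$ such that $\sum_{S\ne R}\ip{\e-p_S}{\Delta_S}$ has zero derivative with respect to each inner vertex. Set $p_R=\e$. For an inner clade $S$ with children $S'$, $S''$, the last condition reads
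\begin{equation}\label{eqBinary}
p_{S'}+p_{S''}=p_S+\e.
\end{equation}
By induction, the vectors $p_S$ are then given by (\ref{eqPS}).
\end{proof}

We call vectors satisfying (\ref{eqKKT}) {\it momenta} of the minimizer. Since $|v_i|\le y_i$ and $\sum_iy_i=N$, they satisfy
\begin{equation}\label{eqBound}
y_S\le N,\qquad |v_S|\le N\qquad\text{for every non-empty }S\subseteq R.
\end{equation}

\begin{lem}\label{lemSiblings}
Let $S'$, $S''$ be siblings in $H$ whose edges in a minimizer of type $H$ are non-zero. Then these edges are null and have different directions. Any momenta $p_{S'}$, $p_{S''}$ are positive multiples of them.
\end{lem}
\begin{proof}
By (\ref{eqOrth}), each of $p_{S'}$, $p_{S''}$ is null or zero. By (\ref{eqBinary}), their sum lies in the interior of $K$. Hence both are null and they are not parallel. Now apply (\ref{eqOrth}) again.
\end{proof}

The next statement is essentially the main result of \cite[Sec.~9]{SST}. We include a short proof, which also covers the trees called not properly forked there.

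\begin{prop}\label{propStationary}
A relaxed tree of type $H$ is a stationary point if and only if it is a minimizer with no zero edge. In that case it is the only minimizer of type $H$.
\end{prop}
\begin{proof}
A minimizer with no zero edge is a regular LED tree by Lemma~\ref{lemSiblings}, and so it is stationary.

Conversely, take a stationary point with edge directions $u_S$. The nearby LED trees are given by the equations $t_{S^+}-t_S-|x_{S^+}-x_S|=0$, whose differentials are $\ip{(1,u_S)}{dX_{S^+}-dX_S}$. These are linearly independent. Indeed, the vectors $(1,u_{S'})$ and $(1,u_{S''})$ of two siblings are independent, so the coefficients of a vanishing combination are zero by induction from the root. Lagrange's rule now gives real numbers $y_S$ such that $p_S=y_S(1,u_S)$ and $p_R=\e$ satisfy (\ref{eqBinary}). If $p_S\in K$, then $p_{S'}+p_{S''}$ is interior to $K$, which means
\[ y_{S'}+y_{S''}>0,\qquad y_{S'}y_{S''}(1-u_{S'}\cdot u_{S''})>0. \]
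So all $y_S$ are positive, again by induction from the root, and Lemma~\ref{lemKKT} applies.

By (\ref{eqMaxwell}) and (\ref{eqOrth}), the edge of $S$ in any minimizer is a multiple of $p_S$. Each inner vertex is thus the intersection of two non-parallel lines of known directions through its children. This determines the minimizer from the leaves upwards.
\end{proof}

\section{Regularity of locally shortest trees}\label{secRegularity}

Suppose for a moment that the same momenta worked for all resolutions of a fork with $k$ branches. All terms on the left in Lemma~\ref{lemPairs} would then be non-negative, while $M(S_i)=0$. This would force $k=2$, or $k\le3$ at the root. The following lemma reaches the same conclusion when the momenta depend on the resolution.

\begin{lem}\label{lemFork}
Let $u_1,\dots,u_k$ be distinct unit vectors, $k\ge3$, and let $p$ be a null vector or $\e$. For $y\in\R^k$ and non-empty $I\subseteq[k]=\{1,\dots,k\}$, put
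\[ p_I(y)=\sum_{i\in I}y_i(1,u_i)-(|I|-1)\e. \]
Suppose that for every binary hierarchy $T$ on $[k]$ there is $y$ with $p_{[k]}(y)=p$ and $p_I(y)\in K$ for all $I\in T$. Then $p=\e$, $k=3$ and $u_1+u_2+u_3=0$.
\end{lem}
\begin{proof}
Let $r$ be the rank of the vectors $(1,u_i)$. Three points of a sphere are never collinear, so $r\ge3$. The affine space $P=\{y:p_{[k]}(y)=p\}$ has dimension $k-r$. For a family $F$ of non-empty subsets of $[k]$, consider the closed convex set
\[ C_F=\{y\in P:p_I(y)\in K\text{ for all }I\in F\}. \]
By assumption, $C_T\ne\emptyset$ for every binary hierarchy $T$. Choose $T$ so that the distance of $C_T$ from the origin is as {\it large} as possible, and let $y^*$ be the point of $C_T$ nearest to the origin. We write $M(I)=\ip{p_I(y^*)}{p_I(y^*)}$.

First, we show that few constraints determine $y^*$. The convex sets $C_{\{I\}}$, $I\in T$, have a common point, but none in the convex set $B=\{y\in P:|y|<|y^*|\}$. By Helly's theorem in $P$, the set $B$ and at most $k-r$ of the other sets already have an empty intersection. So there is $F\subseteq T$ with $|F|\le k-r$ such that $y^*$ is the nearest point of $C_F$. Take such an $F$ minimal under inclusion. Then $M(I)=0$ for $I\in F$. Otherwise $p_I(y^*)$ would be interior to $K$, and $y^*$ would be a local, hence global, minimizer of the norm on $C_{F\setminus\{I\}}$.

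Let $G$ be the hierarchy formed by $F$, the singletons and $[k]$. We have $M=0$ on all its members, except that $M([k])=1$ when $p=\e$. By (\ref{eqCount}),
\begin{equation}\label{eqExcess}
\sum_{J\in G\text{ inner}}(c(J)-2)\ge r-2\ge1.
\end{equation}

Next, take any $J\in G$ with $c(J)\ge3$ and any two of its children $I$, $I'$. Extend $G\cup\{I\cup I'\}$ to a binary hierarchy $T'$. By the choice of $T$, the set $C_{T'}$ contains a point of norm at most $|y^*|$. But $C_{T'}\subseteq C_F$, and the only such point of $C_F$ is $y^*$. Hence $y^*\in C_{T'}$ and $M(I\cup I')\ge0$. This holds for all pairs of children, so Lemma~\ref{lemPairs} yields
\[ \binom{c(J)-1}{2}\le M(J). \]
Consequently $J=[k]$, $p=\e$ and $c(J)=3$. The sum in (\ref{eqExcess}) thus equals $1$, and $r=3$.

If $k=3$, the three non-negative numbers $M(\{i,j\})$ have sum zero. With $l$ the remaining index, $p_{\{i,j\}}(y^*)=2\e-y_l^*(1,u_l)$ and so $M(\{i,j\})=4-4y_l^*$. Therefore $y^*=(1,1,1)$ and $u_1+u_2+u_3=0$.

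It remains to exclude $k\ge4$. Every $y\in P$ satisfies $\sum_iy_i(1,u_i)=k\e$. The three-dimensional span of the vectors $(1,u_i)$ thus contains $\e$, and the $u_i$ lie on a unit circle in a plane through the origin. Let $u_i$, $u_j$ be neighbors on this circle, separated by an arc $\theta\le\pi$. If $p_{\{i,j\}}(y)\in K$, then projection onto their bisector gives
\[ y_i+y_j-1\ge|y_iu_i+y_ju_j|\ge(y_i+y_j)\cos\frac\theta2,\qquad\text{whence}\qquad y_i+y_j\ge\frac8{\theta^2}. \]
For any binary hierarchy $T'$, the points of $C_{T'}$ have non-negative coordinates with sum $k$. If $k\ge5$, let $T'$ contain a pair with $\theta\le2\pi/k$. We get $k\ge2k^2/\pi^2$, which is false. If $k=4$, two opposite arcs satisfy $\theta_1+\theta_2\le\pi$, and we let $T'$ contain both pairs. We get $4\ge8/\theta_1^2+8/\theta_2^2\ge64/\pi^2$, which is false as well.
\end{proof}

\begin{theorem}\label{thmMain}
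Let $a_1,\dots,a_N$ be distinct points of $\R^n$. Every locally shortest relaxed tree with these leaves is a LED tree, and it is either a stationary point or a tripod tree.
\end{theorem}
\begin{proof}
Any two branches of a fork are siblings in some resolution. By Lemma~\ref{lemSiblings}, all non-zero edges are therefore null, and the branches of each fork have distinct directions. In particular, we have a LED tree. If all forks have two branches, it is a stationary point by Proposition~\ref{propStationary}.

Otherwise, let $S$ be a fork with branches $S_1,\dots,S_k$, $k\ge3$, such that every fork strictly above $S$ has at most three branches. We claim that $p_S$ is the same vector $p$ for all resolutions and all their momenta. At the root we always have $p_R=\e$. At a fork $J$ above $S$, the momenta of the branches are multiples of their edges by (\ref{eqOrth}). These edges are two or three null vectors with distinct directions, so they are linearly independent. Hence (\ref{eqBalance}) determines the momenta of the branches from $p_J$, and the claim follows by induction. If $S\ne R$, then $p$ is null by Lemma~\ref{lemSiblings}, applied to a resolution in which the sibling of $S$ is another branch.

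Let $u_i$ be the direction of the edge of $S_i$, and let $T$ be a binary hierarchy on $[k]$. Some resolution contains all the sets $\bigcup_{i\in I}S_i$, $I\in T$. Its momenta satisfy $p_{S_i}=y_i(1,u_i)$, and by (\ref{eqBalance}) the momentum of $\bigcup_{i\in I}S_i$ is $p_I(y)$. Lemma~\ref{lemFork} therefore applies. It shows that $S=R$, $k=3$ and $u_1+u_2+u_3=0$.

Applying this to a topmost fork with four or more branches, we see that no such fork exists. The argument thus applies to every fork with three branches. The only such fork is the root, and its angles are $120^\circ$.
\end{proof}

\begin{cor}\label{corShortest}
Let the leaves be distinct.
\begin{enumerate}
\item[(a)] Shortest LED trees exist and are exactly the relaxed trees of length $\min_Hm(H)$. Each of them is a stationary point or a tripod tree.
\item[(b)] For every binary hierarchy $H$, there is a stationary point or a tripod tree, of some type, whose length is at most $m(H)$. It can be reached from $H$ by finitely many passages from a minimizer to one of its resolutions.
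\end{enumerate}
\end{cor}
\begin{proof}
A relaxed tree of length $\min_Hm(H)$ is locally shortest, which gives (a). If a minimizer of type $H$ is not locally shortest, it has a resolution $H'$ with $m(H')<m(H)$. There are finitely many hierarchies, which gives (b).
\end{proof}

\begin{rem}
Tripod trees cannot be left out. For the star of an equilateral triangle with edge directions $u_i$, take $p_i=(1,u_i)$. Then $p_{\{i,j\}}=(1,-u_l)\in K$, where $l$ is the remaining index. The star is thus a minimizer of all three types. By Proposition~\ref{propStationary}, none of them has a stationary point.
\end{rem}

\section{Existence and shapes of stationary points}\label{secShapes}

Equation (\ref{eqBinary}) can be solved explicitly, one vertex at a time.

\begin{lem}\label{lemSplit}
Let $Q$ be interior to $K$ and let $u$ be a unit vector. There is exactly one pair of null vectors $p'$, $p''$ with sum $Q$ such that $p'$ has direction $u$. They are not parallel, and
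\[ p'=\frac{\ip QQ}{2\ip{Q}{(1,u)}}\,(1,u). \]
\end{lem}
\begin{proof}
For $p''=Q-y(1,u)$, the equation $\ip{p''}{p''}=0$ is linear in $y$ and has the stated positive solution. Then $\ip{p''}{Q}=\ip QQ/2>0$, so $p''$ lies in $K\setminus\{0\}$. Parallel null vectors cannot have an interior sum.
\end{proof}

Let us call a family of unit vectors $u_S$, $S\in H\setminus\{R\}$, {\it balanced} if there are $y_S>0$ such that $p_S=y_S(1,u_S)$ and $p_R=\e$ satisfy (\ref{eqBinary}). Lemma~\ref{lemSplit}, with $Q=p_S+\e$, produces all balanced families from the root downwards. At each of the $N-1$ inner vertices, the direction of one child is arbitrary and it determines the direction of the other.

By Sec.~\ref{secMomenta}, the stationary points are exactly the LED trees with no zero edge and with balanced directions. To build one, we choose $N-1$ unit vectors, the position of the root, and positive inner heights that strictly increase towards the root. The leaves are rational functions of these data. By uniqueness, every leaf configuration for which $H$ has a stationary point is obtained exactly once. We can now show that the sets of configurations belonging to the various $H$ cover almost everything.

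\begin{theorem}\label{thmExistence}
For all $n$ and $N$, there is a semialgebraic set $E\subset(\R^n)^N$ of dimension at most $nN-2$ with the following property. If the leaves are distinct and $(a_1,\dots,a_N)\notin E$, then every locally shortest tree is a stationary point. In particular, every shortest LED tree is one.
\end{theorem}
\begin{proof}
Consider a locally shortest tripod tree, so that $n\ge2$ and $N\ge3$. By (\ref{eqBalance}), the three branches of its root have $y=1$. Their directions depend on $(n-1)+(n-2)$ parameters. By Lemma~\ref{lemSplit}, each of the other $N-3$ forks contributes $n-1$ parameters. Together with the $N-2$ heights and the position of the root, we have
\[ (2n-3)+(N-3)(n-1)+(N-2)+n=nN-2 \]
parameters, which determine the leaves by a semialgebraic map. Let $E$ be the union of the images over the finitely many hierarchies, and apply Theorem~\ref{thmMain}.
\end{proof}

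One might expect global minimality to restrict the directions further. It does not.

\begin{theorem}\label{thmRealization}
Let $H$ be a binary hierarchy. A family of unit vectors is the family of edge directions of a regular shortest LED tree of type $H$ with distinct leaves if and only if it is balanced. The leaves can be chosen so that this shortest tree is unique.
\end{theorem}
\begin{proof}
A regular shortest tree is stationary, so its directions are balanced. Given a balanced family, we construct distinct leaves for which $H$ has a stationary point with these directions and $m(G)>m(H)$ for all binary $G\ne H$. This suffices by Proposition~\ref{propStationary}. We use induction on $N$. For $N=2$ we have $u_2=-u_1$, and we take $a_i=-u_i$.

For $N\ge3$, choose a clade $\{i,j\}\in H$ and replace it by a single leaf $*$, with $u_*=u_{\{i,j\}}$. We get a hierarchy $H^-$ with a balanced family. Take the leaves provided by the induction hypothesis. Let $\delta$ be their least distance and $m^-$ the length of their shortest tree. For $0\le s<\delta/2$, replace $a_*$ by
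\[ a_i(s)=a_*+s(u_*-u_i),\qquad a_j(s)=a_*+s(u_*-u_j), \]
and put $X_{\{i,j\}}=(s,a_*+su_*)$. For small $s>0$, the leaves are distinct and we have a stationary point of type $H$ with the required directions.

At $s=0$ we have $m(H)\le m^-$. Take a minimizer of type $G\ne H$ at $s=0$, delete the leaf $i$ and rename $j$ as $*$. If $\{i,j\}\in G$, the resulting type differs from $H^-$, and so $m(G)>m^-$. Otherwise the parent of $i$ contains a leaf other than $i$ and $j$, and Lemma~\ref{lemBasic}(c),(d) gives $m(G)\ge m^-+\delta/2$. Thus $m(G)>m(H)$ at $s=0$. By Lemma~\ref{lemBasic}(b), this persists for small $s>0$.
\end{proof}

\begin{cor}\label{corAngles}
In a locally shortest tree, let a fork be separated from the root by $d\ge1$ non-zero edges. Then the angle $\theta$ between its branches satisfies
\[ \theta\ge2\arccos\frac{d+1}{d+3}. \]
For every $d\ge1$ and $n\ge2$, equality occurs in a shortest LED tree with $d+2$ leaves.
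\end{cor}
\begin{proof}
The branches of the root have $y=1$. At any other fork $S$, (\ref{eqBinary}) gives $y_{S'}+y_{S''}=y_S+1$ and $|y_{S'}-y_{S''}|\le|v_{S'}+v_{S''}|=y_S$. Hence $y_{S'},y_{S''}\le y_S+\frac12$, and our fork has $y_S\le(d+1)/2$. Projection onto the bisector gives $y_S\ge(y_S+1)\cos(\theta/2)$, which proves the bound.

For equality, start with the root momenta $(1,u)$ and $(1,-u)$. At $d-1$ successive vertices, split $y(1,u)+\e$ into $(y+\frac12)(1,u)$ and $\frac12(1,-u)$, continuing with the first part. We arrive at $y=(d+1)/2$. Then split once more, symmetrically about $u$, and apply Theorem~\ref{thmRealization}.
\end{proof}

\section{Finding a suitable hanging type}\label{secSearch}

Corollary~\ref{corShortest}(b) gives no useful bound on the number of steps, and a tree can have very many resolutions. In this section we use only the prune-and-regraft moves familiar from phylogenetics \cite{Fel}. A {\it neighbor} of $H$ is obtained by detaching a clade $A$ with its subtree and reattaching it as the sibling of a clade $B$ disjoint from $A$. There are $O(N^2)$ neighbors.

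We say that a relaxed tree is {\it $\lambda$-resolved} if all its edges, except possibly one edge at the root, are longer than $\lambda$. We will use the norm $\|(t,x)\|=|t|+|x|$. Note that $\|Z\|\e+Z\in K$ for every $Z$.

\subsection{Regrouping around a short edge}

\begin{lem}\label{lemSurgery}
Let $\lambda>0$ and let $\Psi$ be a minimizer of type $H$ with momenta $p_S$. Suppose that its leaf edges are longer than $\lambda$, but $\Psi$ is not $\lambda$-resolved. Then there are a neighbor $H'$, a proper clade $U\in H'$ and points $X'_S$, $S\in H'$, with edges $\Delta'_S\in K$, such that
\begin{enumerate}
\item[(a)] $\Delta'_i=\Delta_i$ and $\|X'_i-X_i\|\le4\lambda$ for each leaf $i$,
\item[(b)] $\|\Delta'_U\|=2\lambda$ and $\ip{p_U}{\Delta'_U}\le-\lambda/(6N)$, where $|y_U|<|v_U|\le N$,
\item[(c)] for every other $S\ne R$, either $\Delta'_S=0$, or $S\in H$ and $\Delta'_S=\Delta_S$.
\end{enumerate}
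\end{lem}
\begin{proof}
Either some edge not incident with the root has length at most $\lambda$, or both root edges do. Mark that edge in the first case and both root edges in the second. Let $G$ consist of $R$ and the clades whose edges are non-zero and unmarked. It is a hierarchy, obtained from $H$ by contracting edges. Either an edge is contracted into a vertex other than the root, or at least two edges are contracted into the root. So $G$ has a clade $J$ with $k$ children, where either $J\ne R$ and $k\ge3$, or $J=R$ and $k\ge4$.

By (\ref{eqOrth}), $M$ vanishes on $G\setminus\{R\}$, while $M(R)=1$. By Lemma~\ref{lemPairs}, the average of $M(A\cup B)$ over pairs of children of $J$ is $-(k-2)/k$ if $J\ne R$, and $-(k-3)/(k-1)$ if $J=R$. So some $U=A\cup B$ has $M(U)\le-1/3$. With (\ref{eqBound}), this gives $|y_U|<|v_U|\le N$ and
\[ |v_U|-y_U\ge\frac{|v_U|^2-y_U^2}{|v_U|+|y_U|}\ge\frac1{6N}. \]

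Let $H'$ be obtained by making $A$ the sibling of $B$. It contains $G\cup\{U\}$. Set $\Delta'_S=\Delta_S$ for $S\in G\setminus\{R\}$, set $\Delta'_U=\lambda(1,v_U/|v_U|)$, and let the other edges be zero. Together with $X'_R=X_R$, this defines the points $X'_S$. The root path of a leaf loses at most one marked edge and gains at most the edge of $U$. Each of them has norm at most $2\lambda$.
\end{proof}

The points $X'_S$ need not form a relaxed tree, since the leaves have moved in both position and height. We give two ways to repair this at a cost of order $\lambda^2$. In both, we write
\[ Z_i=X'_i-X_i=(\tau_i,\xi_i),\qquad \nu_i=\Delta_i/\ell_i=(1,u_i), \]
where $|u_i|\le1$. By (\ref{eqOrth}), $p_i=y_i\nu_i$.

\subsection{Leaves at the vertices of a simplex}

\begin{prop}\label{propSimplex}
Let the leaves be affinely independent, let $\sigma$ be the least altitude of their simplex, and let $0<\lambda\le\sigma^2/(500N^5D)$. If a minimizer $\Psi$ of type $H$ is not $\lambda$-resolved, then some neighbor satisfies $m(H')\le m(H)-\lambda/(12N)$. In particular, every shortest LED tree with these leaves is $\lambda$-resolved.
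\end{prop}
\begin{proof}
The leaf edges have length at least $\sigma/2>\lambda$, so we can apply Lemma~\ref{lemSurgery}. Put $\rho=4\lambda$, $\omega=N\rho/\sigma\le1$ and $b_i=-\ip{\nu_i}{Z_i}$, so that $|b_i|\le\rho$. The gradients of the barycentric coordinates have norm at most $1/\sigma$. Hence there are $w\in\R^n$ and $w_0\in\R$ with
\[ w\cdot a_i+w_0=b_i\quad\text{for all }i,\qquad|w|\le\omega. \]
We will move the inner vertices by an approximate Lorentz transformation,
\[ L(t,x)=\left(\left(1+\tfrac12|w|^2\right)t+w\cdot x,\ x+tw\right). \]
It satisfies $\|LZ-Z\|\le2\omega\|Z\|$. For $\ell>0$ and $|u|\le1$, we have
\begin{equation}\label{eqSqrt}
|\ell u+\xi|\le\sqrt{\ell^2+2\ell\,u\cdot\xi+|\xi|^2}\le\ell+u\cdot\xi+\frac{|\xi|^2}{2\ell}.
\end{equation}
Taking $\xi=\ell w$ shows that $LK\subseteq K$.

Let $X''_S=LX'_S+(w_0+5\rho\omega)\e$ for the inner clades of $H'$, and let $X''_i=X_i$ be the original leaves. The edges between inner vertices are $L\Delta'_S\in K$. Since $LX_i=X_i+(w\cdot a_i)\e$, the leaf edges are
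\begin{equation}\label{eqLeafEdge}
\Delta''_i=L\Delta_i+LZ_i+(b_i+5\rho\omega)\e.
\end{equation}
To see that they lie in $K$, put $\beta_i=b_i+\rho^2/\sigma$. We have $\tau_i+b_i=u_i\cdot\xi_i$, so (\ref{eqSqrt}) gives $\Delta_i+Z_i+\beta_i\e\in K$. Further,
\[ \Delta''_i=L(\Delta_i+Z_i+\beta_i\e)+\left[(5\rho\omega-\rho^2/\sigma)\e-\beta_i(L\e-\e)\right]. \]
The bracket lies in $K$, because $\rho^2/\sigma\le\rho\omega$ and $\|\beta_i(L\e-\e)\|\le2\rho\cdot2\omega$. So we have a relaxed tree $\Psi''$ of type $H'$ with the original leaves.

By (\ref{eqMaxwell}), $\Lambda(\Psi'')-\Lambda(\Psi)=\sum_S\ip{p_S}{\Delta''_S}$. This sum has three parts.
\begin{itemize}
\item Whenever $\Delta'_S=\Delta_S\ne0$, either $p_S=0$ or $p_S$ and $\Delta_S$ are null and parallel. In both cases $\ip{p_S}{L\Delta_S}=y_S\ell_S|w|^2/2$. By (\ref{eqBound}) and Lemma~\ref{lemBasic}(a), these terms add up to at most $N^2D\omega^2/2$.
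\item The edge of $U$ contributes $\ip{p_U}{L\Delta'_U}\le-\lambda/(6N)+N\rho\omega$.
\item The remaining terms of (\ref{eqLeafEdge}) contribute $\sum_iy_i\left(\ip{\nu_i}{LZ_i-Z_i}+5\rho\omega\right)\le7N\rho\omega$.
\end{itemize}
Using $\sigma\le D$ and $N\ge2$, we conclude that
\[ \Lambda(\Psi'')-\Lambda(\Psi)\le-\frac\lambda{6N}+\frac{128N^2\lambda^2}{\sigma}+\frac{8N^4D\lambda^2}{\sigma^2}
\le-\frac\lambda{6N}+\frac{40N^4D\lambda^2}{\sigma^2}\le-\frac\lambda{12N}. \qedhere \]
\end{proof}

\subsection{Arbitrary leaves}

Now let $\hat a_1,\dots,\hat a_N$ be any distinct points, and let $\varepsilon>0$ be at most a quarter of their least distance. We let the leaves move, at a price, and consider the convex problem
\begin{equation}\label{eqSoft}
m_\varepsilon(H)=\min\Big\{\Lambda(\Psi)+\frac N{2\varepsilon}\sum_i|a_i-\hat a_i|^2\Big\},
\end{equation}
where the minimum is over all $a_1,\dots,a_N\in\R^n$ and all relaxed trees of type $H$ with these leaves.

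\begin{prop}\label{propSoft}
Let $\Psi$, with leaves $a_i$, attain the minimum in (\ref{eqSoft}). Then $|a_i-\hat a_i|\le\varepsilon$ for all $i$. If $0<\lambda\le\varepsilon/(100N^3)$ and $\Psi$ is not $\lambda$-resolved, then some neighbor satisfies $m_\varepsilon(H')\le m_\varepsilon(H)-\lambda/(12N)$.
\end{prop}
\begin{proof}
As in Lemma~\ref{lemKKT}, the optimality conditions for (\ref{eqSoft}) provide momenta of $\Psi$. Differentiation with respect to $a_i$ adds the equation $v_i=(N/\varepsilon)(a_i-\hat a_i)$. By (\ref{eqBound}), $|a_i-\hat a_i|\le\varepsilon$. The leaves are thus at least $2\varepsilon$ apart, and $\ell_i\ge\varepsilon>4\lambda$.

Apply Lemma~\ref{lemSurgery} and slide each leaf along its edge to height zero, replacing $X'_i$ by $X'_i-\tau_i\nu_i$. The new leaf edge $(\ell_i+\tau_i)\nu_i$ lies in $K$, and its product with $p_i$ is zero. The new leaf is $a_i+d_i$, where $d_i=\xi_i-\tau_iu_i$ and $|d_i|\le4\lambda$. By (\ref{eqMaxwell}), the length changes by $\ip{p_U}{\Delta'_U}-\sum_iv_i\cdot d_i$. The second term of (\ref{eqSoft}) changes by $\sum_iv_i\cdot d_i+\frac N{2\varepsilon}\sum_i|d_i|^2$. The total change is at most
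\[ -\frac{\lambda}{6N}+\frac{8N^2\lambda^2}{\varepsilon}\le-\frac\lambda{12N}. \qedhere \]
\end{proof}

\subsection{The search}

An unrooted binary tree on $N$ labeled leaves has $2N-3$ edges. Putting the root on one of them gives a binary hierarchy, which we call a {\it rooting}.

\begin{theorem}\label{thmSearch}
Let $\hat a_1,\dots,\hat a_N$ be distinct rational points of $\R^n$ with diameter $D$, and let $H_0$ be a binary hierarchy. In each of the following settings, one can compute an unrooted binary tree such that one of its rootings is the type of a locally shortest tree of length at most $m(H_0;\hat a)$. This tree is a stationary point or a tripod tree.
\begin{enumerate}
\item[(a)] The points are affinely independent, with least altitude $\sigma$, and the leaves of the tree are exactly these points. The running time is polynomial in the input size and $D/\sigma$.
\item[(b)] A rational $\varepsilon>0$, at most a quarter of the least distance of the points, is given, and the leaves of the tree are some $a_i\in\R^n$ with $|a_i-\hat a_i|\le\varepsilon$. The running time is polynomial in the input size and $D/\varepsilon$.
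\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mu=m$ in (a) and $\mu=m_\varepsilon$ in (b). In both cases $0\le\mu(H)\le m(H;\hat a)\le ND$. Choose a rational $\lambda$ between the upper bound in the relevant proposition and one half of it, and put $\gamma=\lambda/(12N)$. The {\it value} of an unrooted tree is the minimum of $\mu$ over its rootings.

Start with the unrooted tree of $H_0$. In each round, estimate $\mu$ within $\gamma/8$ for all current rootings and all their neighbors. If the estimate for some neighbor is at least $\gamma/2$ below the least estimate for a current rooting, pass to the unrooted tree of that neighbor. Otherwise stop.

Each passage lowers the value by at least $\gamma/4$. The number of rounds is therefore $O(N^7D^2/\sigma^2)$ in (a) and $O(N^5D/\varepsilon)$ in (b). A round needs $O(N^3)$ estimates. For fixed positions, the best heights are given by the recursion $t_S=\max_{S'}(t_{S'}+|x_S-x_{S'}|)$ over the children $S'$ of $S$. So $\mu(H)$ is the minimum of an explicit convex function of the positions, and each position may be restricted to distance $(N+1)D$ from $\hat a_1$. The ellipsoid method approximates such a minimum in time polynomial in the input size and the number of required digits \cite[Sec.~4.3]{GLS}.

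When the search stops, let $H$ be a rooting with the least $\mu(H)$, attained by a tree $\Psi$. Every neighbor $H'$ has $\mu(H')>\mu(H)-\gamma$. By Proposition~\ref{propSimplex} or~\ref{propSoft}, $\Psi$ is $\lambda$-resolved. Its only possible zero edge is thus at the root, and all its resolutions are rootings of the current unrooted tree. None of them admits a shorter tree with the leaves of $\Psi$, since that would give a smaller value of $\mu$. Hence $\Psi$ is locally shortest, and Theorem~\ref{thmMain} applies.
\end{proof}

\begin{rem}
The output is a list of $2N-3$ hanging types that differ only in the position of the root. Any member with the least $\mu$ works, but we do not claim that nearly equal values can be compared exactly in polynomial time. The resulting tree need not be globally shortest. However, the algorithm of \cite{ZM} finds in polynomial time a relaxed tree of length at most $4\min_Hm(H)$. If we start from its type, the tree in (a) is at most four times as long as a shortest LED tree.
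\end{rem}

\section{Comparison of the shortest LED tree with the Euclidean Steiner tree}\label{secSteiner}

In both kinds of trees, three edges meet at a branching point and they lie in one plane. For LED trees, coplanarity is the spatial part of (\ref{eqBalance}). The angles behave differently. In a Steiner tree they all equal $120^\circ$. In shortest LED trees with $N\ge3$ distinct leaves in dimension $n\ge2$, the least possible angle between two branches is exactly $2\arccos\frac{N-1}{N+1}$ by Corollary~\ref{corAngles}. This is asymptotic to $4/\sqrt N$.

In another respect, LED trees are the more regular of the two. A shortest Steiner tree can degenerate on an open set of inputs, for example on triangles with an angle above $120^\circ$. By Theorem~\ref{thmExistence}, a shortest LED tree with distinct leaves has $2N-2$ non-zero edges outside a set of codimension at least two. In particular, every triangle that is not equilateral has a stationary point for some hanging type.

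The Euclidean norm matters here. In the maximum norm, take the $N=2^n$ points $\{-1,1\}^n$. Every leaf edge has length at least $1$, so the only shortest LED tree is the star centered at the origin. Its root has $2^n$ branches.

\section{Consequences for chronograms}\label{secChronograms}

Our results show that the features need not be reweighted to obtain a stationary point. Outside the exceptional set, changing the hanging type suffices. Consider the basic coordinates of \cite[Sec.~11]{SST}, where each language has one word for each of $W$ meanings and each cognate group gives a coordinate equal to $0$ or $1$. Suppose that every language has a word with no cognate in the other languages. The corresponding coordinates show that the leaves are affinely independent with $\sigma\ge1$, while $D\le\sqrt{2W}$. Theorem~\ref{thmSearch}(a) then runs in time polynomial in $N$ and $W$.

Regularity also limits what shortest trees can express. By a {\it chronogram} we now mean a hierarchy with positive dates on its inner clades that strictly increase towards the root. It is determined by the dates $T_{ij}$ of the last common ancestors of all pairs $i\ne j$. For a LED tree, let $t_{ij}$ be the corresponding heights.

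\begin{prop}
Let a chronogram have an inner clade other than the root with at least three children, or a root with at least four children. Then there is $\eta>0$ such that
\[ \max_{i\ne j}|c\,t_{ij}-T_{ij}|\ge\eta \]
for every $c>0$ and every shortest LED tree with $N$ distinct leaves in a Euclidean space of any dimension.
\end{prop}
\begin{proof}
Otherwise, after scaling, there is a sequence of shortest LED trees with $t_{ij}\to T_{ij}$. Orthogonal projection onto the affine hull of the leaves maps relaxed trees to relaxed trees of the same length. So $m(H;a)$ depends only on $H$ and the distances of the leaves. Each tree has $2N-1$ vertices, and we may therefore place all of them in $R^*=\R^{2N-2}$ with the root at the origin.

The heights are bounded, and hence so are the positions. A subsequence of a fixed type converges to a relaxed tree $\Psi$ in $R^*$ with $t_{ij}=T_{ij}$. By Corollary~\ref{corShortest}(a) and Lemma~\ref{lemBasic}(b), no relaxed tree with the same leaves is shorter than $\Psi$. The leaves of $\Psi$ are distinct. Indeed, if $a_i=a_j$, we could delete $i$, whose edge has length $\min_{l\ne i}T_{il}>0$, and reattach it next to $j$ by zero edges. The forks of $\Psi$ are the inner clades of the given chronogram, which contradicts Theorem~\ref{thmMain}.
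\end{proof}

The same conclusion, with $\eta/2$, holds for all binary chronograms within $\eta/2$ of the given one. They form a non-empty open set and describe histories in which several splits follow in quick succession. If both the hanging type and the dates are chosen by minimizing the length, these histories cannot be estimated consistently, whatever Euclidean feature space, amount of data or time calibration is used.

\end{document}
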